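# Limits of Plug-in and Neyman Allocation for Fixed-Width Treatment Effect Estimation in A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep, Bassamboo and Juneja (2024) use a non-convex max-min problem to describe the sample size needed for a high-confidence interval of width $\epsilon$ for the average treatment effect. They propose a plug-in policy, whose optimality rests on a quasi-concavity assumption, and a cheaper policy based on Neyman's allocation. We study how far these results can be extended.

The assumption is false at every width for Bernoulli, Poisson and geometric outcomes. Nevertheless, we prove that the plug-in policy is asymptotically optimal at every width in exponential families with a convex monotone variance function and a divergence that is unbounded on both sides. It is also optimal for all nondegenerate distributions on $[0,1]$ when $\epsilon\le1/4$. Some condition is necessary: we construct one exponential family in which, for every small $\epsilon$, the policy is suboptimal in some environment.

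For Bernoulli outcomes, Neyman's allocation can lose an arbitrarily large factor at any fixed $\epsilon<1$. Every allocation that depends only on the two means loses a factor of at least $3/2$ in the worst case over means and small widths. A two-to-one rule attains $3/2+O(\sqrt\epsilon)$.

## 1. Introduction

In a sequential A/B test, an experimenter assigns arriving individuals to treatment A or B and decides when to stop. We consider tests that must end with a confidence interval (CI) of width at most $\epsilon$, which misses the average treatment effect (ATE) with probability at most $\delta$.

Deep et al. (2024) prove a lower bound of $(1-o(1))\log(1/\delta)/\ell^*$ on the expected sample size of policies whose intervals converge as $\delta\to0$. The constant $\ell^*$ comes from a joint optimization over the fraction of individuals assigned to A and the position of the interval. Their policy $\mathfrak P_1$ solves this problem at the current estimates and tracks the solution. Their policy $\mathfrak P_2$ tracks Neyman's allocation, which is the limit of the solution as $\epsilon\to0$.

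This leaves two questions. First, $\mathfrak P_1$ is shown to be optimal for sufficiently small widths under a quasi-concavity assumption. The assumption is proved for Gaussian outcomes and supported by contour plots in other cases. Is it true, and is it needed? Second, $\mathfrak P_2$ is optimal when $\epsilon\to0$ with the environment fixed. How well can a rule of this kind do uniformly over environments?

We first show that the assumption fails at every width for the binomial, Poisson and negative binomial families. It holds for the Gamma family (Theorem 4.1).

We then recover the conclusion by a different route. Each endpoint of the interval can be a non-convex function of the allocation. In the standard models, however, the curvature of the other endpoint more than compensates, so that *the width is convex*. This proves that $\mathfrak P_1$ is asymptotically optimal at every width for Gaussian, Poisson, negative binomial and Gamma outcomes. It also covers every pair of nondegenerate distributions on $[0,1]$ when $\epsilon\le1/4$ (Theorem 5.1 and Corollary 5.2).

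This cannot be extended to all exponential families. We give an explicit family in which $\mathfrak P_1$ is suboptimal at every small width, in an environment that depends on the width. It is also suboptimal in some Bernoulli environments whenever $\epsilon\in(3/2,2)$ (Theorem 5.3).

For the second question we find the sharp constant for Bernoulli outcomes (Theorem 6.1). In the worst case over means and small widths, Neyman's rule loses an unbounded factor, while equal allocation is known to lose a factor of two. No allocation that depends only on the means guarantees a factor below $3/2$. Giving two thirds of the individuals to the treatment with the larger variance attains this factor as the width tends to zero.

**Organization of the paper.** Section 2 discusses earlier work and Section 3 gives the model. Section 4 treats the quasi-concavity assumption, Section 5 the plug-in policy, and Section 6 allocations that ignore the width. Section 7 lists limitations. The proofs are in the appendices.

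## 2. Related literature

Three lines of work are closest to ours.

**Intervals based on KL divergence.** The model and both policies come from Deep et al. (2024). Deep et al. (2025) study the optimal limiting width for a single mean. For bounded outcomes we use the duality theory of Honda & Takemura (2010). To our knowledge, uniqueness of the optimal allocation in the two-treatment problem had been proved only for Gaussian outcomes.

**Tracking in pure exploration.** The tracking rule, and the method of proof of Proposition 3.1, are due to Garivier & Kaufmann (2016). Degenne & Koolen (2019) observed that tracking can fail in problems with several correct answers, because a mixture of optimal allocations need not be optimal. Poiani et al. (2025) treat infinitely many answers, including the present problem on compact parameter sets. They give a lower bound without the convergence condition and an optimal modification of tracking. They also show that ordinary tracking suffices when the easiest answer is unique. Our contribution is to prove uniqueness in the standard A/B models, and to prove that the failure mechanism of Degenne and Koolen occurs in others.

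**Limits of Neyman allocation.** Cai & Rafi (2024) and Lin et al. (2026) study the cost of estimating the variances. The losses studied here occur even when the variances are known. Azriel et al. (2012) show that Neyman's rule differs from the large-deviation optimal allocation for testing equality of two proportions. We consider interval estimation and optimize over all rules that ignore the width.

## 3. Model

Treatment $k\in\{A,B\}$ produces independent outcomes with law $\nu_k$, mean $\mu_k$ and variance $\sigma_k^2>0$. The ATE is $\Delta=\mu_A-\mu_B$. We write $N_k(t)$ for the number of assignments to $k$ by time $t$, and $L=\log(1/\delta)$. We consider two models.

* **Exponential family.** Both laws belong to a known regular one-parameter natural exponential family, with open mean interval $\mathcal I$ and variance function $V$. The KL divergence from $\nu_k$ to the member with mean $x$ is
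$$d_k(x)=\int_{\mu_k}^x\frac{v-\mu_k}{V(v)}\,dv. \tag{1}$$
* **Bounded model.** The laws are arbitrary nondegenerate distributions on $[0,1]$, and $\mathcal I=(0,1)$. Here $d_k(x)$ is the infimum of $KL(\nu_k,\kappa)$ over laws $\kappa$ on $[0,1]$ with mean $x$.

The two definitions agree for Bernoulli laws. Throughout, $0<\epsilon<2|\mathcal I|$, and we assume that $d_k(x)\to\infty$ at both ends of $\mathcal I$. This holds in the bounded model and in every family named in this paper.

With $\inf\emptyset=\infty$, define
$$T(w,z)=\inf\{wd_A(x)+(1-w)d_B(y):x,y\in\mathcal I,\ x-y=z\},$$
$$H(w,z)=\min\{T(w,z),T(w,z+\epsilon)\}.$$
The constant $\ell^*$ of Deep et al. (2024) is the supremum of $H$ over $w\in[0,1]$ and $z\in[\Delta-\epsilon,\Delta]$. Following them, we call a policy with stopping time $\tau_\delta$ *asymptotically optimal* if $\mathbb E[\tau_\delta]/L\to1/\ell^*$ as $\delta\to0$.

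**The width function.** For a *design* $n=(n_A,n_B)\in[0,\infty)^2$, consider the region
$$\{(x,y)\in\mathcal I^2:n_Ad_A(x)+n_Bd_B(y)\le1\}.$$
Let $\Delta+R^+(n)$ and $\Delta-R^-(n)$ be the supremum and infimum of $x-y$ on this region, and put $W=R^++R^-$. The function $T(w,\cdot)$ increases away from $\Delta$. Hence, for $n=(mw,m(1-w))$ and $z\in[\Delta-\epsilon,\Delta]$,
$$H(w,z)\ge1/m\iff \Delta+R^+(n)-\epsilon\le z\le\Delta-R^-(n). \tag{2}$$
Define the *cost* of the allocation $w$ by
$$C(w)=\inf\{m:W(mw,m(1-w))\le\epsilon\}.$$
By (2), $C^*:=\min_wC(w)$ equals $1/\ell^*$. We call a minimizer $w$ an *optimal allocation*, and $C^*(w,1-w)$ an *optimal design*.

**The plug-in policy $\mathfrak P_1$.** The estimates are the sample means in an exponential family and the empirical laws in the bounded model.

1. **Assignment rule.** If some $N_k(t)<\sqrt t-1$, assign the less sampled treatment. Otherwise take an optimal allocation $w$ for the estimates, set the targets $(w_A,w_B)=(w,1-w)$, and assign a treatment maximizing $tw_k-N_k(t)$.
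2. **Estimation rule.** Report the range of $x-y$ on the region above, computed from the estimates with $n_k=N_k(t)/\beta(t,\delta)$.
3. **Stopping rule.** Stop when this interval has width at most $\epsilon$.

Ties may be broken in any way. While an estimate is undefined or degenerate, we use $w=1/2$ and do not stop. We use the same tracking rule in both models, whereas Deep et al. use a randomized variant for bounded outcomes.

Coverage depends only on the threshold $\beta$ and is established by Deep et al. (2024). We need only that $L\le\beta(t,\delta)\le L+K\log(t+1)$ for a constant $K$, as is the case for their thresholds.

**Proposition 3.1.** *Let $w_1$ and $w_2$ be the smallest and largest optimal allocations. Under $\mathfrak P_1$, $\liminf_{\delta\to0}\tau_\delta/L\ge C^*$ almost surely, and*
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{L}\le\max_{w\in[w_1,w_2]}C(w)\le2C^*.$$

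In particular, uniqueness of the optimal allocation implies asymptotic optimality.

## 4. The quasi-concavity assumption

Assumption 4.5 of Deep et al. (2024) requires $H$ to be strictly quasi-concave on $(0,1)\times(\Delta-\epsilon,\Delta)$ for all pairs of means. Together with their Gaussian result, the next theorem decides it for every family that they list.

**Theorem 4.1.**

*(a) Suppose that $\inf\mathcal I=0$ and $V(x)/x\to1$ as $x\to0$, as in the binomial, Poisson and negative binomial families. For every $\epsilon$ and all sufficiently small $\mu$, the function $H$ is not quasi-concave at $\mu_A=\mu_B=\mu$.*

*(b) For the Gamma family with known shape, $H$ is strictly quasi-concave for every $\epsilon$ and all means.*

**Remark 4.2.** The Bernoulli case of (a) also violates the corresponding assumption for bounded outcomes, in their Remark I.9. The contour plots in that paper use means larger than $\epsilon$, whereas our counterexamples have means much smaller than $\epsilon$.

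The mechanism is saturation. With few observations of a rare event, the lower confidence limit for its rate stays almost at zero, and it begins to move only after enough observations. These increasing returns break convexity.

## 5. Asymptotic optimality of the plug-in policy

### 5.1. Convexity of the width

By (2), quasi-concavity of $H$ is a condition on $R^+$ and $R^-$ separately. Uniqueness of the allocation only needs a condition on their sum.

**Theorem 5.1. (Convexity of the width)**

*(a) In an exponential family with convex and monotone $V$, the function $W$ is strictly convex on $(0,\infty)^2$.*

*(b) In the bounded model, there is a convex set containing $\{W\le1/4\}$ on which $W$ is strictly convex along every line $n_A+n_B=\text{constant}$.*

**Corollary 5.2. (Asymptotic optimality of $\mathfrak P_1$)** *For every $\epsilon$ in case (a), and every $\epsilon\le1/4$ in case (b), the cost $C$ is strictly quasi-convex on $(0,1)$. The optimal allocation is unique, and $\mathfrak P_1$ is asymptotically optimal in every environment.*

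Case (b) includes Bernoulli outcomes. After rescaling, it includes binomial outcomes with $r$ trials when $\epsilon\le r/4$. In all these cases the allocation can be found by a one-dimensional unimodal search.

### 5.2. Environments in which the plug-in policy fails

**Theorem 5.3. (Suboptimality of $\mathfrak P_1$)** *In each of the following cases, and for every way of breaking ties,*
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{L}>\frac1{\ell^*}.$$

*(a) The outcomes are Bernoulli, $\epsilon\in(3/2,2)$, and $\mu_A=\mu_B$ is sufficiently small.*

*(b) The exponential family is generated by the measure that puts mass $e^{-j^2}$ at $0.9^j$ for $j=0,1,2,\dots$. The width $\epsilon$ is any sufficiently small number, and $\mu_A=\mu_B$ is a suitable mean depending on $\epsilon$.*

In these examples the two treatments are identical, yet equal allocation is not optimal. At nearby estimates, every optimal allocation favours the treatment with the smaller sample mean. The target therefore keeps changing sides, and the realized allocation repeatedly passes through $1/2$. The family in (b) contains approximate copies of the Bernoulli family at every small scale.

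## 6. Lower bound for allocations that ignore the width

In this section the outcomes are Bernoulli, and we display the width in $C_\epsilon$ and $C^*_\epsilon$. A *width-free rule* is any function $w(\mu_A,\mu_B)\in(0,1)$. Examples are equal allocation and Neyman's rule $\overline w=\sigma_A/(\sigma_A+\sigma_B)$, which $\mathfrak P_2$ tracks.

We measure a rule by the ratio $C_\epsilon(w)/C_\epsilon^*$. For equal allocation, the supremum of this ratio is two (Deep et al., 2024, Proposition F.2).

**Theorem 6.1. (The best width-free rule)**

*(a) For every $\epsilon\in(0,1)$, $\ \sup_{\mu_A,\mu_B}C_\epsilon(\overline w)/C^*_\epsilon=\infty$.*

*(b) For every width-free rule and every $\epsilon_0\in(0,1)$,*
$$\sup_{\mu_A,\mu_B}\ \sup_{\epsilon\le\epsilon_0}\frac{C_\epsilon(w(\mu_A,\mu_B))}{C^*_\epsilon}\ge\frac32 .$$

*(c) Let $w^\circ=2/3$ if $\sigma_A\ge\sigma_B$, and $w^\circ=1/3$ otherwise. For all means and all $\epsilon<1/16$,*
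$$\frac{C_\epsilon(w^\circ)}{C^*_\epsilon}\le\frac32\cdot\frac{1+4\sqrt\epsilon}{1-4\sqrt\epsilon}.$$

A treatment with almost no variance still needs about $L/\epsilon$ observations to rule out rare outcomes. Neyman's rule does not reserve them. Part (b) gives the price of reserving them without reference to $\epsilon$.

## 7. Limitations and future research directions

For Bernoulli outcomes, we do not decide whether $\mathfrak P_1$ is always optimal when $\epsilon\in(1/4,3/2]$. Theorem 5.3 gives a strict loss and Proposition 3.1 bounds it by a factor of two, but the exact worst case is open.

Theorem 6.1(b) concerns fixed target fractions, and does not apply to targets that vary with time. Its sharp constant is specific to Bernoulli outcomes. The corresponding constant for the whole bounded model lies between $3/2$ and $2$ and remains to be found.

## A. Proofs of results in Section 3

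### A.1. Basic properties

Let $x_k^\downarrow(u)\le\mu_k\le x_k^\uparrow(u)$ solve $d_k(x)=u$. For each direction $j\in\{+,-\}$, take *shares* $s_A^j,s_B^j\ge0$ with sum one. On $(0,\infty)^2$ we have $W(n)=\max_sF(n,s)$, where
$$F(n,s)=\big[x_A^\uparrow(s_A^+/n_A)-x_B^\downarrow(s_B^+/n_B)\big]+\big[x_B^\uparrow(s_B^-/n_B)-x_A^\downarrow(s_A^-/n_A)\big]. \tag{3}$$
The maxima of the two brackets are $R^++\Delta$ and $R^--\Delta$. Giving both shares to treatment $k$ shows that
$$W(n)\ge\omega_k(n_k):=x_k^\uparrow(1/n_k)-x_k^\downarrow(1/n_k).$$

In the bounded model, mix $\nu_k$, with weight $e^{-u}$, with a point mass at $0$ or at $1$. Both mixtures have divergence at most $u$, and their means differ by $1-e^{-u}$. Hence
$$\omega_k(n_k)\ge1-e^{-1/n_k}. \tag{4}$$

**Continuity.** The divergence is jointly continuous in the law and in $x$, and it is strictly monotone on each side of the mean. In the bounded model this refers to weak convergence (see Deep et al., 2024, Appendix I.1). So (3) is jointly continuous in the environment and in $n$.

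Continuity of $W$, with values in $[0,\infty]$, extends to $n_k=0$. To see this, give treatment $k$ small fixed shares and let $n_k\to0$.

The function $W$ is nonincreasing in each coordinate, and strictly decreasing along rays on which it is finite. Thus $C(w)<m$ and $C(w)>m$ are equivalent to $W(mw,m(1-w))<\epsilon$ and $W(mw,m(1-w))>\epsilon$, respectively. It follows that $C$ is jointly continuous with values in $(0,\infty]$, and it is finite on $(0,1)$. Hence $C^*$ is continuous and the set of optimal allocations is upper hemicontinuous.

**Optimal allocations lie in $(0,1)$.** If $|\mathcal I|=\infty$, then $C(0)=C(1)=\infty$. Otherwise rescale so that $\mathcal I=(0,1)$, and compare the designs $(n_A,0)$ and $(n_A-b,b)$. The upper endpoint for the first is $\bar x=x_A^\uparrow(1/n_A)$.

Suppose that a point of the region for the second design has $x-y\ge\bar x$. Then $d_A(x)\ge1/n_A$, which forces $d_B(y)\le1/n_A$. So $y\ge x_B^\downarrow(1/n_A)>0$. But $x\le\bar x+o(1)$ as $b\to0$, a contradiction for small $b$.

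The upper endpoint therefore moves strictly inward, and by reflection so does the lower one. Thus $(n_A,0)$ is not optimal. The same argument applies to $(0,n_B)$.

### A.2. Proof of Proposition 3.1

Forced exploration gives $N_k(t)\ge\sqrt t-2$ (Garivier & Kaufmann, 2016, Lemma 8). Also, if the target of treatment $k$ is at most $p$ throughout $[t_1,t_2)$, then
$$N_k(t_2)\le\max\{t_1,\ pt_2,\ \sqrt{t_2}\}+1. \tag{5}$$
Indeed, the last decision to assign $k$ in this period, if there is one, is made at a time $t$ with $N_k(t)<\sqrt t-1$ or $N_k(t)\le pt$.

For the first claim, let $m<C^*$. Almost surely, the estimated optimal cost exceeds $m$ from some finite time on. From then on the policy cannot stop at any $t\le mL$, since $\beta\ge L$. At each of the finitely many earlier times when stopping is allowed, the width tends to $2|\mathcal I|>\epsilon$ as $\delta\to0$. This proves the claim.

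Next let $m>\max_{[w_1,w_2]}C$. Choose $\eta>0$ and a neighbourhood $U$ of the environment on which all optimal allocations lie in $[w_1-\eta,w_2+\eta]$, and on which $C<m$ for allocations in $[w_1-2\eta,w_2+2\eta]$.

The probability that the estimates leave $U$ during $[\sqrt t,t]$ is $O(e^{-ct^{1/4}})$ for some $c>0$. This follows from forced exploration and a union bound over sample sizes, using Chernoff's bound or the Dvoretzky–Kiefer–Wolfowitz inequality.

If the estimates stay in $U$ and $t$ is large, then (5) puts $N_A(t)/t$ in $[w_1-2\eta,w_2+2\eta]$. The policy has then stopped provided $t\ge m\beta(t,\delta)$. Summing $\mathbb P(\tau_\delta>t)$ gives $\mathbb E[\tau_\delta]\le(1+o(1))mL$.

Finally, for $w\in[w_1,w_2]$, the vector $2(w,1-w)$ dominates $(w_2,1-w_2)$ if $w\ge1/2$, and dominates $(w_1,1-w_1)$ otherwise. So $C(w)\le2C^*$. □

## B. Proofs of results in Section 4

### B.1. A curvature formula

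At a point $x\ne\mu_k$, define the slope and the curvature ratio by
$$\lambda=|d_k'(x)|,\qquad q=\frac{d_k(x)\,d_k''(x)}{d_k'(x)^2}.$$
Let $g(u)$ be either $x_k^\uparrow(u)-\mu_k$ or $\mu_k-x_k^\downarrow(u)$. Then $g'=1/\lambda$ and $ug''=-qg'$.

Fix $n\in(0,\infty)^2$ and maximizing shares $s$. Write $\lambda_k^j$ and $q_k^j$ for the values at the four points in (3). Since $g'(0+)=\infty$, all shares are positive. The first-order condition in the shares then gives numbers $p_+,p_->0$ with
$$p_j=\frac1{n_A\lambda_A^j}=\frac1{n_B\lambda_B^j}. \tag{6}$$
With $s$ fixed, $F(\cdot,s)$ lies below $W$ and touches it at $n$. It is the sum of a function of $n_A$ and a function of $n_B$. Differentiation gives
$$\frac{\partial F}{\partial n_k}=-\frac1{n_k}\sum_jp_js_k^j,\qquad
\frac{\partial^2F}{\partial n_k^2}=\frac{\Gamma_k}{n_k^2},\qquad
\Gamma_k=\sum_jp_js_k^j(2-q_k^j). \tag{7}$$
The same formulas, with a single $j$, apply to $R^j$.

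We use the following criterion. Suppose that a continuous function on an interval is touched from below, locally at every interior point, by a quadratic with positive leading coefficient. Then it is strictly convex. Otherwise its difference from some chord would attain a maximum at an interior point, which the quadratic rules out.

### B.2. Proof of Theorem 4.1

**(a)** By (1), $d_k(\mu v)/\mu\to v-1-\log v$ as $\mu\to0$, locally uniformly in $v>0$. For fixed $b>0$, it follows that
$$x^\uparrow(\mu/b)\to0,\qquad x^\downarrow(\mu/b)/\mu\to v(b),$$
where $v(b)\in(0,1)$ solves $\log v=v-1-1/b$. In particular, $e^{-1-1/b}\le v(b)\le e^{-1/b}$. For $b_i=i/12$ with $i=1,2,3$,
$$v(b_1)+v(b_3)>e^{-5}>2e^{-6}\ge2v(b_2).$$
Take $\mu$ so small that $x^\downarrow(\mu/b_1)+x^\downarrow(\mu/b_3)>2x^\downarrow(\mu/b_2)$ and each $x^\uparrow(\mu/b_i)<\epsilon$.

Put $n^i=(m-b_i/\mu,\ b_i/\mu)$. As $m\to\infty$,
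$$R^+(n^i)\to\mu-x^\downarrow(\mu/b_i),\qquad R^-(n^i)\to x^\uparrow(\mu/b_i)-\mu .$$
So for large $m$ we have $W(n^i)<\epsilon$ and $2R^+(n^2)>R^+(n^1)+R^+(n^3)$.

By (2), the points $(n_A^i/m,\ R^+(n^i)-\epsilon)$ with $i=1,3$ satisfy $H\ge1/m$. Their midpoint violates the left inequality in (2), so there $H<1/m$.

**(b)** With $v=x/\mu_k$, the divergence is proportional to $1/v-1+\log v$. Hence
$$q=\frac{(1-v+v\log v)(2-v)}{(v-1)^2}<2,$$
because $0\le1-v+v\log v\le(v-1)^2$. By (7), both $R^+$ and $R^-$ are strictly convex.

Take two distinct points, and let $1/m$ be the smaller of their $H$-values. Every strict convex combination of them satisfies both inequalities in (2) strictly, and so has $H>1/m$. □

## C. Proofs of results in Section 5

### C.1. Proof of Theorem 5.1(a)

By reflection, assume that $V$ is nondecreasing. For either treatment, put $h=|x-\mu|$ and $\sigma^2=V(\mu)$. By (1),
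$$\lambda=\frac h{V(x)},\qquad q=\frac{d(x)\,[V(x)-(x-\mu)V'(x)]}{h^2}.$$

Above the mean, $h^2/(2V(x))\le d\le h^2/(2\sigma^2)$. Convexity gives $V(x)-hV'(x)\le\sigma^2$ and $V(x)>hV'(\mu)$. Therefore
$$d\ge\sigma^2\lambda^2/2,\qquad q\le1/2,\qquad \lambda V'(\mu)<1. \tag{8}$$

Below the mean, $d\le h^2/(2V(x))$ and $0\le V'(x)\le V'(\mu)$. Therefore
$$d\le\sigma^2\lambda^2/2,\qquad q\le\big(1+\lambda V'(\mu)\big)/2. \tag{9}$$

Exchanging the treatments if necessary, assume that $\rho:=p_+/p_-\le1$. By (6), $\lambda_k^-=\rho\lambda_k^+$. Direction $+$ moves A up and B down, and direction $-$ does the opposite. So (8) and (9) give
$$q_A^+\le\tfrac12,\qquad q_B^-\le\tfrac12,\qquad q_A^-\le\tfrac12(1+\rho),\qquad q_B^+\le\tfrac12(1+1/\rho).$$
Thus $\Gamma_A>0$ always, and $\Gamma_B>0$ when $\rho\ge1/3$.

If $\rho<1/3$, the first inequalities in (8) and (9) give $s_A^-\le\rho^2s_A^+\le1/9$. Hence $s_B^-\ge8/9$, and
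$$\Gamma_B\ge\frac32\cdot\frac89\,p_--\frac{p_+}{2\rho}=\frac56\,p_->0 .$$
The criterion of Appendix B.1 now applies along every line. □

### C.2. Proof of Theorem 5.1(b)

We use the following facts from Honda & Takemura (2010), collected in Appendix I of Deep et al. (2024). For $X$ nondegenerate on $[0,1]$ and $x\in(\mu,1)$,
$$d(x)=\max_{0\le\lambda\le1/(1-x)}\mathbb E\log(1+\lambda(x-X)).$$
The maximizer is unique and equals $d'(x)$, which is continuous and tends to zero at $\mu$. Put $Z=1/(1+\lambda(x-X))$ at the maximizer, and $x^U=1-1/\mathbb E[1/(1-X)]$.

* For $x<x^U$, the maximizer is interior and $\mathbb EZ=1$.
* For $x\ge x^U$, it equals $1/(1-x)$ and $\mathbb EZ\le1$.

Points below the mean are handled by replacing $X$ with $1-X$.

Define
$$\phi(v)=\frac v{1-v}+\log(1-v)=v^2\int_0^1\frac{r\,dr}{(1-rv)^2}\qquad(v<1),$$
$$\psi(z)=\frac{\log z-1+1/z}{(1-1/z)^2}=\int_0^1\frac{(1-r)\,dr}{(1-r+r/z)^2}\qquad(z>0).$$
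The integrals show that $\phi(v)/v^2$ and $\psi(z)$ are increasing. Also,
$$\psi(z)\le\log z-\tfrac12\qquad(z\ge9). \tag{10}$$
Indeed, (10) rearranges to $\frac12-\frac{2\log z}z+\frac{\log z-1/2}{z^2}\ge0$, and $2(\log 9)/9<1/2$.

**Lemma C.1.** *For $x\in(\mu,1)$ we have*
$$q\le d+\psi(1+\lambda x),\qquad d\ge\sigma^2\phi(-\lambda).$$
*If $\lambda\le1/2$, then also $d\le1.2\,\sigma^2\phi(\lambda)$.*

**Proof.** For $x<x^U$, differentiate the identity $\mathbb E[(x-X)Z]=0$. Since $\lambda(x-X)Z=1-Z$ and $\mathbb EZ=1$, this gives
$$d''=\frac{\lambda^2\,\mathbb EZ^2}{\mathbb E(1-Z)^2},\qquad\text{so}\qquad q=d+\frac d{\mathbb E(1-Z)^2}.$$
Moreover, $d=\mathbb E[Z-1-\log Z]=\mathbb E[(1-Z)^2\psi(1/Z)]$ and $1/Z\le1+\lambda x$. This proves the first bound for $x<x^U$. For $x>x^U$ we have $d''=\lambda^2$, so $q=d$.

Now put $v=\lambda(X-x)$, so that $|v|\le\lambda$ and $d=\mathbb E\phi(v)+1-\mathbb EZ$. Monotonicity of $\phi(v)/v^2$ gives $d\ge\sigma^2\phi(-\lambda)$.

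If $\lambda\le1/2$, the maximizer is interior, so $d\le(\sigma^2+(x-\mu)^2)\phi(\lambda)$. Pinsker's inequality gives $(x-\mu)^2\le d/2$. Since $\phi(1/2)=1-\log2<0.307$, the last claim follows. □

The second derivative may jump at $x^U$. At that point we read $q$ as the limit superior of its nearby values. It obeys the same bound. Since $d'$ is continuous, (7) then gives a lower second-order Taylor bound, which is all that the convexity criterion needs.

**Bounds at the four points.** Let $\mathcal N=\{n:\omega_A(n_A)\le1/4,\ \omega_B(n_B)\le1/4\}$. This is a product of half-lines, and it contains $\{W\le1/4\}$. Fix $n\in\mathcal N$. By (4), the divergence at each of the four points in (3) is at most $1/n_k\le\log(4/3)$.

Consider the two points $x^\downarrow<x^\uparrow$ of one treatment, with slopes $\lambda_\downarrow$ and $\lambda_\uparrow$. They satisfy
$$x^\uparrow-x^\downarrow\le1/4,\qquad 1/\lambda_\uparrow\ge1-x^\uparrow,\qquad 1/\lambda_\downarrow\ge x^\downarrow.$$
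So $1/\lambda_\uparrow+1/\lambda_\downarrow\ge3/4$, and
$$\lambda_\uparrow\le\frac43\Big(1+\frac{\lambda_\uparrow}{\lambda_\downarrow}\Big),\qquad
1+\lambda_\uparrow x^\uparrow\le1+\frac{\lambda_\uparrow}{\lambda_\downarrow}+\frac{\lambda_\uparrow}4\le\frac43\Big(1+\frac{\lambda_\uparrow}{\lambda_\downarrow}\Big).$$
The reflected bounds hold at $x^\downarrow$.

The rest of the proof does not distinguish up from down. We may therefore label the directions so that $\rho=p_+/p_-\le1$, and the treatments so that $n_A\le n_B$. By (6) and Lemma C.1,
$$\lambda_k^-\le\tfrac43(1+\rho),\qquad
q_k^-\le\log\tfrac43+\psi\big(\tfrac43(1+\rho)\big),\qquad
q_k^+\le\log\tfrac43+\psi\big(\tfrac43(1+1/\rho)\big). \tag{11}$$
It suffices to prove that $\Gamma_A+(n_A/n_B)^2\Gamma_B>0$.

**Case 1: $\rho\ge4/23$.** Both arguments of $\psi$ in (11) are at most $9$. By (10), every $q_k^j\le\log12-1/2<2$. So both $\Gamma_k$ are positive.

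**Case 2: $\rho<4/23$.** Now $\lambda_k^-\le36/23$ and $q_k^-\le\log(4/3)+\psi(2)<1.1$. Put $a=(48/23)e^{-5/2}$. By (10) and (11),
$$\rho\,(q_k^+-2)\le\rho\log(a/\rho)\le a/e<0.07 .$$
Consequently, with $Q=s_A^-+(n_A/n_B)^2s_B^-$,
$$\Gamma_A+(n_A/n_B)^2\Gamma_B\ge p_-\,(0.9\,Q-0.07).$$
We finish by showing that $Q\ge0.1$.

If $\lambda_B^->1/2$, then $n_A/n_B=\lambda_B^-/\lambda_A^-\ge23/72$. So $Q\ge(23/72)^2>0.1$.

If $\lambda:=\lambda_B^-\le1/2$, then Lemma C.1 and the monotonicity of $\phi(v)/v^2$ give
$$s_B^-\le\frac{s_B^-}{s_B^+}\le\frac{1.2\,\phi(\lambda)}{\phi(-\lambda/\rho)}\le\frac{1.2\,\phi(1/2)}{\phi(-1/(2\rho))}.$$
The last denominator is at least $\phi(-2)=\log3-2/3>0.43$. Hence $s_B^-<0.9$ and $Q\ge s_A^->0.1$. □

### C.3. Proof of Corollary 5.2

Take distinct $w,w'\in(0,1)$ and put $m=\max\{C(w),C(w')\}$. Both corresponding designs of total size $m$ have width at most $\epsilon$. By Theorem 5.1, every design strictly between them has width below $\epsilon$, so its allocation has cost below $m$.

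Optimal allocations lie in $(0,1)$, so there is exactly one. Proposition 3.1 and Fatou's lemma give $\mathbb E[\tau_\delta]/L\to C^*$. □

### C.4. Proof of Theorem 5.3

Implicit differentiation of (1) shows that the derivative of $x=x^\uparrow(u)$ or $x=x^\downarrow(u)$ with respect to the mean is
$$J(\mu,x)=V(x)\int_0^1\frac{dr}{V(\mu+r(x-\mu))}. \tag{12}$$
This also holds at $u=0$.

We say that a mean $\mu$ has **property (P)** if the following two conditions hold at $\mu_A=\mu_B=\mu$.

* The allocation $1/2$ is not optimal.
* For every optimal design with $n_A>n_B$ and all maximizing shares, $\partial_{\mu_A}F-\partial_{\mu_B}F>0$.

**Lemma C.2.** *If $\mu$ has property (P), then $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/L>C^*$ in the environment $(\mu,\mu)$.*

**Proof.** By Appendix A.1, there are a square neighbourhood $U$ of $(\mu,\mu)$ and constants $c\in(0,1/4)$ and $m>C^*$ such that, throughout $U$:

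* all optimal allocations lie in $[c,\tfrac12-c]\cup[\tfrac12+c,1-c]$;
* $C(w)>m$ whenever $|w-\tfrac12|\le c$.

*Step 1: the target favours the smaller mean.* The pairs $(n,s)$ in (P) form a compact set. So the derivative inequality persists for nearby pairs and nearby means.

After shrinking $U$, suppose that $(\mu_A,\mu_B)\in U$ has $\mu_A>\mu_B$ and an optimal design with $n_A>n_B$. Choose shares that maximize $F(n,\cdot)$ at the exchanged means $(\mu_B,\mu_A)$. By upper hemicontinuity, this $(n,s)$ is close to a pair in (P). So $F$ strictly increases along the segment from $(\mu_B,\mu_A)$ to $(\mu_A,\mu_B)$. Therefore
$$W_{\mu_A,\mu_B}(n_A,n_B)>W_{\mu_B,\mu_A}(n_A,n_B)=W_{\mu_A,\mu_B}(n_B,n_A),$$
which contradicts optimality. Hence, for unequal means in $U$, every optimal allocation gives at least $1/2+c$ to the smaller mean.

*Step 2: the allocation is often balanced.* The assignment rule does not depend on $\delta$, so we may let it run forever. Let $S_k(i)$ be the sum of the first $i$ centred outcomes of treatment $k$. For a large integer $r$, let $E_r$ be the event that:

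* all pairs of sample means based on at least $r^{1/4}-2$ outcomes each lie in $U$;
* $S_A(i)<0<S_B(i)$ for all $i\in[cr/8,\ r]$;
* $S_B(i)<0<S_A(i)$ for all $i\in[2r,\ 16r/c]$.

The first condition has probability tending to one. The other two correspond to a nonempty open set of pairs of continuous paths, which has positive Wiener measure. By Donsker's theorem, $\liminf_r\mathbb P(E_r)>0$.

On $E_r$, the estimates lie in $U$ from time $\sqrt r$ on. By (5), both counts are at least $ct/2$ for $t\ge r/4$. Step 1 then shows that the target favours A throughout $[r/4,r]$, and favours B throughout $[4r/c,16r/c]$.

Applying (5) again, $N_A-N_B$ is positive at time $r$ and negative at time $\lfloor16r/c\rfloor$. So it vanishes at some intermediate time. For the next $\lfloor cr\rfloor$ steps, $|N_A(t)/t-1/2|\le c$. Averaging over $t\in[r,17r/c]$ gives
$$\limsup_{t\to\infty}\mathbb P\big(|N_A(t)/t-\tfrac12|\le c\big)>0. \tag{13}$$

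*Step 3: balance delays stopping.* Take times $t$ along which the probability in (13) stays bounded away from zero, and set $L=t/m$. On that event, the design $N(t)/L$ has width above $\epsilon$ for all means in $U$. The same is true of every earlier design $N(t')/\beta(t',\delta)$, since it is coordinatewise smaller.

With probability tending to one, the policy does not stop before the estimates enter $U$ for good. So $\mathbb P(\tau_\delta>mL)$ stays bounded away from zero along this sequence. Finally,
$$\mathbb E[\tau_\delta]/L\ge\mathbb E\min\{\tau_\delta/L,\,C^*\}+(m-C^*)\,\mathbb P(\tau_\delta>mL),$$
and the first term tends to $C^*$ by Proposition 3.1. □

**Proof of Theorem 5.3(a).** We verify (P) for small $\mu$. For maximizing shares, each upper point in (3) lies within $\mu$ of $x^\uparrow(1/n_k)$, and each lower point lies in $[0,\mu]$.

As $\mu\to0$, we have $x^\uparrow(u)\to1-e^{-u}$. The convergence is uniform on $[0,\infty]$, because the functions are monotone and the limit is continuous. So $W$ converges uniformly to
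$$W_0(n)=2-e^{-1/n_A}-e^{-1/n_B}.$$

Put $\eta=2-\epsilon<1/2$. A design that uses only one treatment achieves $W_0=\epsilon$ with total size $1/\log(1/\eta)$. A balanced design needs total size $2/\log(2/\eta)$, which is strictly larger because $\eta<1/2$.

Take any sequence $\mu\to0$, with optimal designs satisfying $n_A\ge n_B$ and with maximizing shares. The designs are bounded, so along a subsequence they converge to some $n^0$. This limit has $W_0(n^0)\le\epsilon$ and total size at most $1/\log(1/\eta)$. Hence $n_A^0>n_B^0$.

At the lower points, (12) gives $0\le J\le1$. At the upper points,
$$J(\mu,x)=\frac{x(1-x)}{x-\mu}\Big(\log\frac x{1-x}+\log\frac{1-\mu}\mu\Big),\qquad x\to1-e^{-1/n_k^0}>0.$$
It follows that
$$\frac{\partial_{\mu_A}F-\partial_{\mu_B}F}{\log(1/\mu)}\to e^{-1/n_A^0}-e^{-1/n_B^0}>0 .$$
The sequence was arbitrary, so (P) holds for all small $\mu$. Lemma C.2 applies. □

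**Proof of Theorem 5.3(b).** The family has compact support and mean interval $(0,1)$. Its members converge to point masses at the two ends, so the divergence tends to infinity there.

*Step 1: the rescaled family converges to the Bernoulli family.* Put $a_j=0.9^j-0.9^{j+1}$, and rescale the outcome to $(X-0.9^{j+1})/a_j$. The atom with index $j+l$ moves to
$$y_l=10\,(0.9^l-0.9),\qquad l\ge-j,$$
so that $y_0=1$ and $y_1=0$. After tilting by $e^{-(2j+1)y}$ and multiplying by a constant, its mass is
$$\exp\{-(2j+1)(y_l+l-1)-l(l-1)\}.$$
This equals one for $l=0,1$. For all other $l$, strict convexity of $l\mapsto y_l$ gives $y_l+l-1>0$.

The $y_l$ are bounded as $l\to\infty$, and $y_l+l-1\ge y_l/2$ for very negative $l$. By dominated convergence, the Laplace transform and its first two derivatives converge locally uniformly to those of $1+e^\theta$ as $j\to\infty$.

The rescaled variance functions therefore converge to $x(1-x)$, locally uniformly on $(0,1)$. By (1) and (12), at a fixed mean in $(0,1)$, the functions $F$, $\partial_{\mu_k}F$ and $W$ converge to their Bernoulli versions. The convergence is uniform in the shares and locally uniform in $n\in(0,\infty)^2$.

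*Step 2: property (P) is inherited.* Suppose that there are widths $\epsilon_i\to0$ for which no mean has property (P). Since $1.8/1.6>1/0.9$, we can choose $j_i\to\infty$ with $\epsilon_i/a_{j_i}\in[1.6,1.8]$. Pass to a subsequence on which this ratio tends to some $\epsilon'$.

By part (a), choose $\mu$ with property (P) for the Bernoulli family at width $\epsilon'$. Let $W$ and $C^*$ refer to this Bernoulli problem. Let $n^i$ be any optimal designs at $(\mu,\mu)$ for the rescaled problems.

Slightly enlarging an optimal Bernoulli design gives $\limsup_i(n_A^i+n_B^i)\le C^*$. If $n$ is a limit point of $(n^i)$, monotonicity and convergence give $W(n+(\eta,\eta))\le\epsilon'$ for every $\eta>0$. So $W(n)\le\epsilon'$, and $n$ is an optimal Bernoulli design. In particular, its coordinates are positive and unequal.

Limit points of maximizing shares are maximizing shares for $n$, and the derivatives in (P) converge. Thus $\mu$ has property (P) in the rescaled problem for all large $i$. The property is preserved when the outcome and the width are rescaled together, which is a contradiction. Lemma C.2 completes the proof. □

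## D. Proof of Theorem 6.1

We use a comparison principle. *If two pairs of divergences satisfy $d_k\le\tilde d_k$ within distance $\epsilon$ of the means, then $\tilde C_\epsilon\le C_\epsilon$.* Divergences are taken to be infinite outside their mean intervals.

To see this, suppose that $W(n)\le\epsilon$. The region for $d$ then lies in the open box of radius $\epsilon$ around the means. The region for $\tilde d$ is star-shaped about the means, and its intersection with the closed box lies in the region for $d$. So all of it does.

For Bernoulli outcomes, $|V(x)-\sigma_k^2|\le\epsilon$ within this distance. Comparison with quadratic divergences gives
$$\frac{(\sigma_A^2-\epsilon)_+}w+\frac{(\sigma_B^2-\epsilon)_+}{1-w}\ \le\ \frac{\epsilon^2C_\epsilon(w)}8\ \le\ \frac{\sigma_A^2+\epsilon}w+\frac{\sigma_B^2+\epsilon}{1-w}. \tag{14}$$
Also, by (4),
$$C_\epsilon(w)\ge\frac1{(1-w)\log(1/(1-\epsilon))}. \tag{15}$$

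**Part (a).** Let $\mu_A=1/2$ and $\mu_B\to0$. Then $\overline w\to1$, so $C_\epsilon(\overline w)\to\infty$ by (15). By (14), $C_\epsilon(1/2)$ stays bounded.

**Part (b).** Let $\mu_A=1-a$ and $\mu_B=a^2$, and let $w=w(\mu_A,\mu_B)$. Below, $o(1)$ refers to $a\to0$. Letting $\epsilon\to0$ in (14) gives
$$\liminf_{\epsilon\to0}\frac{C_\epsilon(w)}{C^*_\epsilon}\ge\frac{\sigma_A^2}{w(\sigma_A+\sigma_B)^2}=\frac{1-o(1)}w. \tag{16}$$

Now take $\epsilon=\sqrt a$ in the same environment. For $\eta\in(0,1)$, the Bernoulli divergence from $b$ to $b+h$ is at least
$$h-b\log(1+h/b)\ge(1-\eta)h-b\log(1/\eta).$$
At a balanced design $(r,r)$, we therefore have
$$R^+\le a+a^2,\qquad R^-\le\frac{1/r+2a\log(1/\eta)}{1-\eta}.$$
Since $a=o(\epsilon)$ and $\eta$ is arbitrary, $C^*_\epsilon\le(2+o(1))/\epsilon$. By (15), the ratio at this width is at least $(1-o(1))/(2(1-w))$. Combine this with (16) and the inequality
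$$\max\Big\{\frac1w,\ \frac1{2(1-w)}\Big\}\ge\frac32 .$$

**Part (c).** Assume that $\sigma_A\ge\sigma_B$. For $w\ge1/2$, the vector $(1,1/2)$ dominates $(w,1-w)$, so $C_\epsilon(2/3)\le\frac32C_\epsilon(w)$. It therefore suffices to prove that
$$C_\epsilon(1/2)\le\frac{1+4\sqrt\epsilon}{1-4\sqrt\epsilon}\,C_\epsilon(w)\qquad(w\le1/2). \tag{17}$$
Let $a\ge b$ be the distances of $\mu_A$ and $\mu_B$ from their nearer endpoints of $[0,1]$.

*Case 1: $a\ge\sqrt\epsilon$.* Then $\sigma_A^2\ge\sqrt\epsilon/2$. We have $u/w+v/(1-w)\ge2(u+v)$ whenever $u\ge v\ge0$ and $w\le1/2$. So (14) gives
$$\frac{C_\epsilon(1/2)}{C_\epsilon(w)}\le\frac{\sigma_A^2+\sigma_B^2+2\epsilon}{\sigma_A^2+\sigma_B^2-2\epsilon},$$
which implies (17).

*Case 2: $a<\sqrt\epsilon$.* Measure each mean from its nearer endpoint, and let $d_k^P$ be the Poisson divergence in that coordinate. Within distance $\epsilon$ of the means, (1) gives
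$$d_k^P\le d_k\le d_k^P/(1-2\sqrt\epsilon).$$
Hence $(1-2\sqrt\epsilon)C^P_\epsilon\le C_\epsilon\le C^P_\epsilon$. It remains to show that the Poisson width satisfies
$$W^P(r-y,r+y)\ge W^P(r,r)\qquad(0\le y<r). \tag{18}$$

For a Poisson mean $\mu$, the divergence at slope $\lambda$ is $\mu\phi(\lambda)$ above the mean and $\mu\phi(-\lambda)$ below it, with $\phi$ as in Appendix C.2. At the design $(r,r)$, (6) says that the two treatments have the same slope in each direction.

Suppose first that the means are near opposite endpoints. In each direction, both treatments then move toward their endpoints or both move away. Since $a\ge b$, the maximizing point has $d_A^P\ge d_B^P$. It therefore remains in the region for $(r-y,r+y)$, which proves (18).

Suppose next that the means are near the same endpoint, which we may take to be zero. Then $W^P$ is convex by Theorem 5.1(a). It is enough that the minorant $F$ has a nonnegative derivative in $y$ at zero. By (7), this is the inequality
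$$p_+(2s_A^+-1)\ge p_-(2s_B^--1). \tag{19}$$
Let $\lambda$ and $\lambda'$ be the slopes in directions $+$ and $-$. The left side of (19) is nonnegative, because $a\phi(\lambda)\ge b\phi(-\lambda)$.

* If $\lambda\le\lambda'$, then $p_+\ge p_-$ and $s_B^+=rb\phi(-\lambda)\le ra\phi(-\lambda')=s_A^-$. So $s_A^+\ge s_B^-$, and (19) follows.
* If $\lambda>\lambda'$, then $p_+<p_-$ and $p_+s_A^+=a\phi(\lambda)/\lambda\ge b\phi(\lambda')/\lambda'=p_-s_B^-$. Again (19) follows.

This proves (18), and hence (17). □
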